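\documentclass[11pt]{scrartcl}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\varepsilon_{\rm univ}}
\newcommand{\Fb}{\overline{F}}
\allowdisplaybreaks

\begin{document}
\title{On Error Exponents and the R\'enyi Entropy of Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
We study the transmission of a finite--alphabet individual sequence over a
noiseless link of fixed rate $R$, where each symbol is due within $D$ time
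units, and where the encoder and the decoder are finite--state (FS) machines
with arbitrarily many states. For every sequence and every $D$ beyond a
constant, we determine the smallest attainable frequency of errors, up to a
constant factor and an arbitrarily small shift $\delta$ of the rate. The
constants depend only on $R$, $\delta$ and the alphabet size. One deterministic
lossless code is optimal, in the same sense, for all sequences and all these
delays. We then show that the infimum of the rates at which the errors decay in
$D$ with exponent at least $\lambda R$ is exactly an empirical conditional
R\'enyi entropy rate of order $1/(1+\lambda)$, defined by an upper limit. This
gives a R\'enyi analogue of the FS compressibility, with a coding theorem for
every sequence. For any stationary ergodic source, it almost surely equals the
upper R\'enyi entropy rate given the infinite past, and it determines the
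fixed--delay reliability function of the source at all but countably many
rates. The individual--sequence coding theorems extend to side information that
both ends can read ahead of time.

\medskip\noindent
{\bf Index Terms} Individual sequences, finite--state machines, R\'enyi
entropy, error exponent, delay, cumulant generating function, recency rank.

\section{Introduction}

The theory of Ziv and Lempel \cite{ZL78} rests on three facts about the
finite--state (FS) compressibility of a sequence. No FS encoder can do better,
one universal algorithm attains it for every sequence, and it almost surely
equals the entropy rate of a stationary ergodic source. Ziv \cite{Ziv78}
developed a parallel theory for fixed--rate codes. These results identify the
rate that is needed. They do not say how quickly the errors disappear when a
larger rate is available.

In the probabilistic setting, that question leads to the R\'enyi entropy.
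Campbell \cite{Campbell65} showed that it governs the cumulant generating
function (CGF) of the code length. Jelinek \cite{Jelinek68} showed that it
governs buffer overflow for a memoryless source feeding a fixed--rate link; see
\cite{JS74} for Markov sources and \cite{Merhav91} for universal codes. The
result closest to ours is due to Chang and Sahai \cite[Theorem 2]{CS07}. For a
memoryless source, they proved that the best exponent of the error probability
as a function of the delay is $\lambda R$ when $R$ is the R\'enyi entropy of
order $1/(1+\lambda)$, and that this exponent is approached universally over
memoryless sources. All these results rely on the form of the source
distribution.

Merhav \cite{Merhav16} asked for the individual--sequence counterpart of the
R\'enyi entropy. He proved that the empirical CGF of the lengths assigned to
$\ell$--blocks by an $s$--state encoder is at least the empirical R\'enyi
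entropy of these blocks, less $O((\log s+\log\ell)/\ell)$. He also pointed out
two obstacles. First, the encoder that attains this empirical entropy has so
many states that the lower bound says nothing about it. Second, the normalized
R\'enyi entropies of a stationary ergodic source need not converge, so that no
rate was defined. His variable--to--variable criterion gave back the ordinary
compressibility, as did his later study of guessing \cite{Merhav19}.

The purpose of this paper is to obtain all three Ziv--Lempel properties at the
level of error exponents, with no assumption on the sequence. We constrain the
decoding delay, and let the number of states grow first. The converse then has
no penalty for the states, which removes the first obstacle. The appropriate
entropy turns out to be conditioned on the past, and an example shows that the
unconditional one can be maximal when the operational one is zero. The second
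obstacle disappears as well. A deadline can be missed because of a burst of any
length, and so it is the upper limit over block lengths that matters, whether
or not a limit exists.

We derive the exponent from a finer result. For every sequence, the minimum
error frequency itself is given, up to a constant factor and an arbitrarily
small shift of the rate, by a statistic of the recency ranks of its substrings.
This holds for all delays above a constant, and so it also covers sequences
whose errors decay more slowly than any exponential. A code with no tuning
parameters is optimal in this sense for all such delays at once. This differs
from limited--delay lossy coding of individual sequences \cite{LL01},
\cite{WM02}, where a randomized scheme, designed for a given rate and delay,
matches a given reference class whose performance is not evaluated.

Several of our tools are classical. Recency ranks are due to Ryabko
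\cite{Ryabko80}, Bentley {\it et al.} \cite{BSTW86} and Elias \cite{Elias87},
and we count large ranks in the manner of the paging analysis of \cite{ST85}.
States are replaced by contexts as in \cite{FMG92} and \cite{MF93}. The
reduction of a streaming code to block codes of all lengths is the idea of the
focusing bound \cite{Sahai08}, \cite{CS07}, and our code mixes probability
assignments in the spirit of \cite{HW98}. Upper limits of CGFs play a similar
role for queues with a given input \cite{Chang94}.

Section 2 defines the model and contains the converse, the universal code, the
error exponent, the relation to the CGF of \cite{Merhav16}, and the
consequences for ergodic sources. Section 3 treats side information, and
Section 4 concludes.

\section{Problem Formulation and Main Results}

Let $\bx=(x_1,x_2,\ldots)$ be a sequence over an alphabet $\calX$ of size
$\alpha\ge 2$. We write $x_i^j=(x_i,\ldots,x_j)$ and $x^j=x_1^j$, and let $x_i$
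be a fixed letter for $i\le 0$. Logarithms are binary. For a property of the
time index $t$, let $F_n\{\cdot\}$ be the fraction of $t\in\{1,\ldots,n\}$
having it, and let $\Fb\{\cdot\}=\limsup_nF_n\{\cdot\}$.

A link of rate $R>0$ carries $r_t=\lfloor Rt\rfloor-\lfloor R(t-1)\rfloor$ bits
at time $t$. Any $m$ consecutive instants thus carry more than $Rm-1$ and fewer
than $Rm+1$ bits. As $t$ varies, $r_{t+1}^{t+m}$ takes at most $m+1$ values.
Indeed, it is determined by $\lfloor\theta+Rj\rfloor$, $1\le j\le m$, where
$\theta$ is the fractional part of $Rt$, and each of these functions has at
most one jump in $[0,1)$.

An {\it $s$--state system} with delay $D\in\{0,1,\ldots\}$ consists of an
encoder and a decoder, each with at most $s$ states and a fixed initial state:
\begin{align}
y_t&=f(z_t,x_t,r_t)\in\{0,1\}^{r_t}, & z_{t+1}&=g(z_t,x_t,r_t),\\
\hat{x}_{t-D}&=f'(z'_t,y_t), & z'_{t+1}&=g'(z'_t,y_t).
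\end{align}
The {\it minimum error frequency} and the {\it reliability function} of $\bx$
are
\begin{align}
\eps(\bx;R,D)&=\lim_{s\to\infty}\limsup_{n\to\infty}\ \min
F_n\{\hat{x}_t\ne x_t\},\label{eps}\\
E(\bx;R)&=\liminf_{D\to\infty}\ -\frac{1}{D}\log\eps(\bx;R,D),\label{rel}
\end{align}
where the minimum is over $s$--state systems and $-\log 0=\infty$. As in
\cite{ZL78}, the best system may depend on both $\bx$ and $n$.

We shall use the empirical distribution of an $\ell$--word $w$ together with
the $k$--word $c$ that precedes it,
\begin{equation}
\hat{P}(c,w)=F_n\{x_{t-\ell-k+1}^t=cw\},\qquad c\in\calX^k,\ w\in\calX^\ell.
\end{equation}
Let $\Gamma=\Gamma(w|c)$ be the position of $w$ when $\calX^\ell$ is sorted by
decreasing $\hat{P}(c,\cdot)$, with ties broken lexicographically, and let
\begin{equation}
\pi_\ell(h)=\lim_{k\to\infty}\limsup_{n\to\infty}\hat{P}\{\Gamma>h\}.
\end{equation}
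Here $\hat{P}\{\Gamma>h\}$ is the least frequency with which $w$ can be missed
by a list of at most $h$ words that depends on $c$. It is non--increasing in
$k$, so the limit exists.

\subsection{Recency Ranks and a Converse Theorem}

For $a\ge 0$, let $\kappa(a)=\lfloor\frac12\log_\alpha(a+1)\rfloor$, and let
the {\it context} $c_a$ be the last $\kappa(a)$ symbols of $x^a$. For each
$\ell\ge1$ and each string $c$, keep a {\it stack} $(\ell,c)$, which is an
ordering of $\calX^\ell$, initially lexicographic. At time $t$, for each
$\ell\le t$, move the word $x_{t-\ell+1}^t$ to the top of stack
$(\ell,c_{t-\ell})$. The {\it recency rank} $G_{t,\ell}$ is the position that
this word had in this stack just after the updates of time $t-\ell$, that is,
before the word began. We set $G_{t,\ell}=1$ if $\ell>t$.

Let $G^N_{t,\ell}$ be the ranks obtained when this procedure is restarted every
$N$ symbols, each $N$--block being treated as the beginning of a new sequence,
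and let $G^\infty_{t,\ell}=G_{t,\ell}$. For a property $A$ that involves ranks,
let $A^N$ be its version with $G^N$, and put
\begin{equation}
F^+\{A\}=\max\Big\{\limsup_{N\to\infty}\Fb\{A^N\},\ \Fb\{A^\infty\}\Big\}.
\end{equation}
Note that $F^+$ obeys the union bound for finite unions. The {\it overflow
frequency} of $\bx$ is
\begin{equation}
\psi(\bx;R,D)=\sup_{L\ge1}F^+\big\{\log G_{t,\ell}>R(\ell+D)\mbox{ for some }
\ell\le L\big\}.
\end{equation}
It measures how often some recent word has a rank too large to be sent between
the start of the word and the deadline of its last symbol.

\begin{theorem}\label{conv}
For $R>0$ and $\delta>0$, there is a constant $C=C(\alpha,\delta)$ such that
for every $\bx$ and every $D\ge C$,
\begin{equation}
\eps(\bx;R,D)\ge\frac{1}{C}\,\psi(\bx;R+\delta,D).
\end{equation}
\end{theorem}

The bound involves neither the number of states nor any additive term, so it
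is informative however rare the errors are. Its main point is that all word
lengths are treated together at the cost of a constant factor. A system may
well reproduce a word of high rank correctly. We show that this happens only a
small fraction as often as the system fails, and that these fractions are
summable over $\ell$.

A {\it list rule} of size $h$ for $\ell$--words specifies, for each $n$, sets
$\calL_t\subseteq\calX^\ell$, $t\ge1$, of at most $h$ words. In $F_n$ we always
use the sets specified for $n$. The rule {\it misses} at $t$ if
$x_{t-\ell+1}^t\notin\calL_t$. We call it {\it admissible} if there is a
function $V(m)$, with $\log V(m)=o(m)$, that has the following property. For
all $m$ and $n$, the times $t\ge1$ can be given labels $v_t$, taking at most
$V(m)$ values, such that for $1\le j\le m$,
\begin{equation}\label{adm}
\calL_{t+j\ell}\ \mbox{ is determined by }\ \big(j,\ v_t,\
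x_{t+1}^{t+(j-1)\ell}\big).
\end{equation}
For instance, a list that depends only on the $k$ symbols preceding the word is
admissible, with $v_t=x_{t-k+1}^t$.

\begin{lemma}\label{lists}
Let an admissible rule of integer size $h\ge1$ for $\ell$--words have
$\Fb\{\mbox{\rm miss}\}\le\mu$. Then $\pi_\ell(h)\le\mu$, and for every integer
$\nu\ge1$,
\begin{equation}\label{hit}
F^+\big\{x_{t-\ell+1}^t\in\calL_t,\ G_{t,\ell}>4\nu^2\ell h\big\}\le
\frac{2\mu}{\nu}.
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Fix $\xi>0$ and choose $m$ with $\log V(m)\le m\xi^2$. For a given $n$, let $T$
be uniform on $\{1,\ldots,n\}$, and let $W_j=x_{T+(j-1)\ell+1}^{T+j\ell}$. By
the chain rule,
\[
\sum_{j=1}^mI(v_T;W_j|W^{j-1})\le\log V(m),
\]
so some $j\le m$ has $I(v_T;W_j|W^{j-1})\le\xi^2$. Fix this $j$, and write
$t=T+j\ell$, $W=W_j$ and $\calL=\calL_t$. The probability of any property of
$t$ differs from its frequency $F_n$ by at most $m\ell/n$. In particular,
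$\mu_n=\Pr\{W\notin\calL\}$ satisfies $\limsup_n\mu_n\le\mu$.

Let $\Pr'$ be the law that keeps the marginals of $(W^{j-1},v_T)$ and
$(W^{j-1},W)$, but makes $v_T$ and $W$ independent given $W^{j-1}$. By
Pinsker's inequality, it is within $\xi$ of the true law in total variation.
Let $\calA_i$ consist of the $i$ most probable values of $W$ given $W^{j-1}$
(all words, if $i\ge\alpha^\ell$). Since $\calL$ is a function of
$(W^{j-1},v_T)$,
\begin{equation}\label{top}
\Pr\{W\notin\calA_h\}\le{\Pr}'\{W\notin\calL\}\le\mu_n+\xi.
\end{equation}
The $m\ell$ symbols preceding $W$ determine $\calA_h$. Hence
$\pi_\ell(h)\le\mu+\xi$, which proves the first claim.

Now put $h'=(\nu+1)h$ and $h''=(\nu\ell+1)h'\le4\nu^2\ell h$. Given $W^{j-1}$,
a word outside $\calA_{h'}$ is no more probable than each of the $\nu h$ words
of $\calA_{h'}\setminus\calA_h$. Any $h$ such words therefore have at most
$1/\nu$ times the probability of the complement of $\calA_h$. Passing from
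$\Pr'$ to $\Pr$, we get
\begin{equation}\label{outside}
\Pr\{W\in\calL\setminus\calA_{h'}\}\le\frac{\mu_n+\xi}{\nu}+\xi.
\end{equation}

It remains to treat the words of $\calA_{h'}$. Consider one stack of
$\ell$--words, within one $N$--block, whose context has length at least
$m\ell$. This context determines $\calA_{h'}$. Let $M$ be the number of times
$t\in(j\ell,n+j\ell]$ at which a word outside $\calA_{h'}$ is moved to the top
of this stack. For $w\in\calA_{h'}$, consider the times in the same range at
which $w$ is moved to its top and $G^N_{t,\ell}>h''$. Greedily select among
them times that are at least $\ell$ apart; this retains at least a fraction
$1/\ell$. If $t<t'$ are consecutive selected times, then $w$ is on top at time
$t$ and below position $h''$ at time $t'-\ell$. So at least $h''-h'$ words
outside $\calA_{h'}$ were moved to the top in between. Summing over $w$, the
stack contributes at most
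\begin{equation}
h'\ell\left(1+\frac{M}{h''-h'}\right)=h'\ell+\frac{M}{\nu}
\end{equation}
times at which a word of $\calA_{h'}$ has rank above $h''$.

An $N$--block uses at most $2\sqrt{N}$ contexts, and in all but
$\ell+\alpha^{2m\ell}$ of its instants, the current $\ell$--word has a context
of length at least $m\ell$. By (\ref{top}), the numbers $M$ add up to at most
$n(\mu_n+\xi)$. Thus
\begin{equation}\label{inside}
\Pr\{W\in\calA_{h'},\ G^N_{t,\ell}>h''\}\le\frac{\mu_n+\xi}{\nu}
+O\left(\frac{1}{\sqrt{\min\{n,N\}}}\right),
\end{equation}
where the implied constant is independent of $n$ and $N$, and $N=\infty$ is
allowed. Add (\ref{outside}) and (\ref{inside}), take the limits that define
$F^+$, and let $\xi\to0$. $\Box$

\medskip\noindent{\it Proof of Theorem \ref{conv}.}
Suppose that for each $\ell\le L$ we have an admissible rule of size $h_\ell$,
and that the times at which at least one of these rules misses have upper
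frequency at most $\mu$. Applying (\ref{hit}) with $\nu=\ell^2$ gives
\begin{equation}\label{dom}
F^+\{G_{t,\ell}>4\ell^5h_\ell\mbox{ for some }\ell\le L\}
\le\mu+\sum_{\ell\ge1}\frac{2\mu}{\ell^2}\le5\mu.
\end{equation}

Fix $s$, take for each $n$ a system that attains the minimum in (\ref{eps}),
and let $\eps_s$ be the upper limit of these minima. For $t\ge\ell$, let
$\calD_{t,\ell}$ be the set of all words $\hat{x}_{t-\ell+1}^t$ that the
decoder could produce from its actual state $z'_{t-\ell+1}$, as the bits sent
at times $t-\ell+1,\ldots,t+D$ range over all possibilities. For $t<\ell$, let
it be empty. Then
\begin{equation}\label{size}
|\calD_{t,\ell}|\le2^{R(\ell+D)+1}.
\end{equation}
This rule is admissible: (\ref{adm}) holds with
$v_t=(z_{t+1},z'_{t+1},r_{t+1}^{t+m\ell+D})$, which takes at most
$s^2(m\ell+D+1)$ values.

Choose $\eta\in(0,\frac12)$ with $h_{\rm b}(\eta)+\eta\log\alpha\le\delta/2$,
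where $h_{\rm b}$ is the binary entropy function. Let $\calL_{t,\ell}$ be the
set of words within Hamming distance $\eta\ell$ of $\calD_{t,\ell}$. This is an
admissible rule of size
$h_\ell=\lfloor2^{R(\ell+D)+1+\delta\ell/2}\rfloor$. If it misses at
$t\ge\ell$, then the interval $(t-\ell,t]$ contains more than $\eta\ell$
errors.

Take the largest $t\le n$ that ends such an interval, for any $\ell\le t$. Then
take the largest such $t$ to the left of that interval, and so on. The chosen
intervals are disjoint and cover all such $t$. The number of these $t$ is
therefore at most $1/\eta$ times the number of errors up to time $n$, and
(\ref{dom}) applies with $\mu=\eps_s/\eta$ for every $L$.

Finally, if $\delta D\ge\sup_\ell(3+5\log\ell-\delta\ell/2)$, then
$4\ell^5h_\ell\le2^{(R+\delta)(\ell+D)}$ for all $\ell$. Hence
$\psi(\bx;R+\delta,D)\le5\eps_s/\eta$. Letting $s\to\infty$ proves the theorem.
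$\Box$

\medskip
The rule $\calD_{t,\ell}$ itself misses with upper frequency at most
$\ell\eps_s$. So the first claim of Lemma \ref{lists} gives, for all $D\ge0$,
\begin{equation}\label{single}
\pi_\ell(h)\le\ell\,\eps(\bx;R,D)\qquad\mbox{whenever }h\ge2^{R(\ell+D)+1}.
\end{equation}

\subsection{A Universal Code for All Delays}

We first turn the stacks into a probability assignment. Given $x^a$, generate a
random continuation as follows. Draw $\ell\ge1$ with probability
$1/[\ell(\ell+1)]$, and draw $i\in\{1,\ldots,\alpha^\ell\}$ with probability
proportional to $1/i$. Append the word in position $i$ of the stack of
$\ell$--words for the current context. Update all stacks according to the
extended sequence, and repeat. Let $Q_a(w)>0$ be the probability that the
continuation begins with $w$. For every parsing of $x_{a+1}^b$ into phrases
with lengths $\ell_i$ and endpoints $t_i$,
\begin{equation}\label{parse}
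-\log Q_a(x_{a+1}^b)\le\sum_i\big[\log G_{t_i,\ell_i}+\omega(\ell_i)\big],
\qquad\omega(\ell)=\log[\ell(\ell+1)(1+\ell\ln\alpha)].
\end{equation}

The code sends consecutive segments $w_j=x_{b_{j-1}+1}^{b_j}$ of lengths
$\sigma_j$. Start with $b_0=\sigma_0=0$ and $\tau_1=1$. At time $\tau_j$, do
the following.
\begin{enumerate}
\item Let $q_j=\tau_j-b_{j-1}$ be the number of waiting symbols. Set
$\sigma_j=\min\{\sigma_{j-1}+1,q_j\}$ and $b_j=b_{j-1}+\sigma_j$.
\item Define a law on the continuations of $x^{b_{j-1}}$ by $M_1=Q_0$ and
\begin{equation}\label{mix}
M_j(\cdot)=\tfrac12Q_{b_{j-1}}(\cdot)+\tfrac12M_{j-1}(\cdot\,|w_{j-1}),
\qquad j\ge2.
\end{equation}
\item Starting at time $\tau_j$, send $w_j$ by a prefix code on
$\calX^{\sigma_j}$ with lengths $\lceil-\log M_j(\cdot)\rceil$. Pad the instant
of the last bit with zeros, and let $\tau_{j+1}$ be the next instant.
\end{enumerate}
Since $b_j\le\tau_j<\tau_{j+1}$, we always have $q_j\ge1$. By induction, the
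decoder knows $\tau_j$, $\sigma_j$ and $M_j$, and it recovers $w_j$ at time
$\tau_{j+1}-1$. Thus every symbol is eventually decoded. Call $x_t$ {\it late}
if it is decoded after time $t+D$, and let
$\eu(\bx;R,D)=\Fb\{x_t\mbox{ is late}\}$.

\begin{theorem}\label{direct}
For $0<\delta<R$, there is a constant $C=C(\alpha,R,\delta)$ such that for
every $\bx$ and every $D\ge C$,
\begin{equation}\label{upper}
\max\{\eps(\bx;R,D),\ \eu(\bx;R,D)\}\le C\,\psi(\bx;R-\delta,D),
\end{equation}
and
\begin{equation}\label{compete}
\eu(\bx;R,D)\le C\,\eps(\bx;R-\delta,D).
\end{equation}
\end{theorem}

Theorems \ref{conv} and \ref{direct} together give, for a suitable $C$ and all
$D\ge C$,
\begin{equation}
\frac1C\,\psi(\bx;R+\delta,D)\le\eps(\bx;R,D)\le C\,\psi(\bx;R-\delta,D),
\end{equation}
and both sides concern the same class of machines. The universal code knows
neither $D$ nor $\delta$. It pays a fixed overhead per segment, and the backlog
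regulates this overhead: a longer backlog produces longer segments, and hence a
smaller overhead per symbol. We make no claim about its computational cost.

\medskip\noindent{\it Proof.}
Define $p=\lceil8(R+2)/\delta\rceil$ and
\[
C_1=(3R+2)p+\frac{4R^2}{\delta},\quad
C_2=\max\Big\{0,\ \sup_\ell\Big[\omega(\ell)-\frac{\delta\ell}{4}\Big]\Big\},
\quad C_3=\log\alpha+\omega(1).
\]
Let $D\ge(C_1+C_2)/\delta$, $B=(R-\delta)D+C_2$ and $L=\lceil4B/\delta\rceil$.
Call $t$ {\it congested} if $\log G_{t,\ell}>(R-\delta)(\ell+D)$ for some
$\ell\le L$. We shall prove that for every $n$,
\begin{equation}\label{finite}
\#\{t\le n:x_t\mbox{ is late}\}\le
\frac{4C_3}{\delta}\,\#\{t\le n:t\mbox{ is congested}\}+1+\sqrt{2n}.
\end{equation}

The first $\tau_{j+1}-\tau_j-1$ instants used for codeword $j$ carry at most
$\lceil-\log M_j(w_j)\rceil-1$ bits. Hence
$R(\tau_{j+1}-\tau_j)\le-\log M_j(w_j)+R+1$. By (\ref{mix}), for $i<j$,
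\[
M_i(w_i\cdots w_j)\le2M_i(w_i)M_{i+1}(w_{i+1}\cdots w_j),
\]
and also $M_i\ge\frac12Q_{b_{i-1}}$. It follows that for $i\le j$, with
$a=b_{i-1}$ and $b=b_j$,
\begin{equation}\label{time}
R(\tau_{j+1}-\tau_i)\le-\log Q_a(x_{a+1}^b)+(R+2)(j-i+1).
\end{equation}

Group the segments into {\it cycles}, starting a new cycle at each $i$ with
$q_i\le p$. Note that $q_1=1$. Suppose that segment $j$ contains a late symbol,
let $i$ be the first segment of its cycle, and put $m=b-a$. The $u$--th segment
of a cycle has length at least $\min\{u,p\}$, so
\begin{equation}
j-i+1\le p+m/p.
\end{equation}
Also, $\sigma_i\le p$ and the lengths increase by at most one at a time, so
that $\sigma_j\le p+\sqrt{2m}$. Lateness implies
$\tau_{j+1}>b-\sigma_j+D$, while $\tau_i\le a+p$. Substituting in (\ref{time})
and using $R\sqrt{2m}\le\delta m/8+4R^2/\delta$, we obtain
\begin{align}
-\log Q_a(x_{a+1}^b)&\ge R(m+D-2p-\sqrt{2m})-(R+2)(p+m/p)\nonumber\\
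&\ge(R-\delta/4)m+RD-C_1\nonumber\\
&\ge(R-\delta/4)m+B.\label{costlow}
\end{align}

Next, parse $x_{a+1}^b$ from right to left and apply (\ref{parse}). If the
current endpoint $t$ is congested, cut off one symbol, at a cost of at most
$C_3$. Otherwise, cut off $\ell=\min\{L,t-a\}$ symbols, at a cost of at most
$(R-3\delta/4)\ell+B$. For $\ell=L$ this is at most $(R-\delta/2)L$, and the
case $\ell<L$ occurs at most once. Thus, if $(a,b]$ contains $\gamma$ congested
times,
\begin{equation}\label{costup}
-\log Q_a(x_{a+1}^b)\le(R-\delta/2)m+B+C_3\gamma.
\end{equation}
By (\ref{costlow}) and (\ref{costup}), $m\le4C_3\gamma/\delta$. In each cycle,
apply this to the last segment that has $b_j\le n$ and contains a late symbol,
if there is one. The resulting intervals $(a,b]$ are disjoint. They cover all
late symbols up to $n$, except for those in a segment that extends beyond $n$,
whose length is at most $1+\sqrt{2n}$. This proves (\ref{finite}), and hence
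the bound on $\eu$ in (\ref{upper}).

To obtain an FS system, restart the code every $N$ instants and discard
whatever has not been sent. Each machine stores only its inputs in the current
block, so the number of states is finite. The only property of the link used in
(\ref{finite}) is that $m$ instants carry more than $Rm-1$ bits. Therefore
(\ref{finite}) holds in every block, with $n=N$ and the ranks $G^N$. Giving up
the last $D$ symbols of each block, we get
\[
\eps(\bx;R,D)\le\frac{4C_3}{\delta}\,\Fb\{t\mbox{ is congested for }G^N\}
+\frac{D+1+\sqrt{2N}}{N}.
\]
Letting $N\to\infty$ completes the proof of (\ref{upper}). For (\ref{compete}),
apply (\ref{upper}) with $\delta/2$, and then Theorem \ref{conv} at rate
$R-\delta$ with shift $\delta/2$. $\Box$

\subsection{The Reliability Function and the R\'enyi Entropy of a Sequence}

For $\lambda>0$, define
\begin{align}
H_\lambda^\ell(\bx)&=\lim_{k\to\infty}\limsup_{n\to\infty}
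\frac{1}{\lambda\ell}\log\sum_{c\in\calX^k}\Big[\sum_{w\in\calX^\ell}
\hat{P}(c,w)^{1/(1+\lambda)}\Big]^{1+\lambda},\label{Hl}\\
H_\lambda(\bx)&=\limsup_{\ell\to\infty}H_\lambda^\ell(\bx).\label{H}
\end{align}
The expression in (\ref{Hl}) is the per--letter conditional R\'enyi entropy of
$\hat{P}$, of order $1/(1+\lambda)$, in the sense of Arimoto \cite{Arimoto77}.
It lies in $[0,\log\alpha]$, and it is non--increasing in $k$ by Minkowski's
inequality for exponents below one.

\begin{theorem}\label{renyi}
For every $\bx$, $\lambda>0$ and $R>0$:
\begin{enumerate}
\item[(a)] If $R>H_\lambda(\bx)$, then $E(\bx;R)\ge\lambda R$. The same holds
with $\eu$ in place of $\eps$ in (\ref{rel}).
\item[(b)] If $E(\bx;R)\ge\lambda R$, then $R\ge H_\lambda(\bx)$.
\end{enumerate}
Consequently,
\begin{equation}\label{oper}
H_\lambda(\bx)=\inf\{R>0:\ E(\bx;R)\ge\lambda R\},
\end{equation}
and for all but countably many $R>0$, with $\sup\emptyset=0$,
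\begin{equation}\label{formula}
E(\bx;R)=R\cdot\sup\{\lambda>0:\ H_\lambda(\bx)\le R\}.
\end{equation}
\end{theorem}

There is no slack in (\ref{oper}). The empirical distributions need not
converge, and no large deviations principle is assumed.

The conditioning in (\ref{Hl}) cannot be dropped. To see this, start from a
constant sequence. At stage $j=1,2,\ldots$, cut it into blocks of length
$\ell=2^j$, and overwrite blocks number $4^j,2\cdot4^j,\ldots$ with the words
of $\calX^\ell$ in cyclic order. The sequence obtained after stage $j$ is
periodic, and the limit $\bx$ differs from it in at most a fraction $4^{-j}/3$
of any initial interval. A decoder can generate a periodic sequence unaided, so
$\eps(\bx;R,D)=0$ for all $R$ and $D$, and $H_\lambda(\bx)=0$ by (b). On the
other hand, at least two thirds of the blocks written at stage $j$ survive,
asymptotically, and those that contain a given word have frequency at most
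$4^{-j}\alpha^{-\ell}$ among all $\ell$--blocks. With $\beta=1/(1+\lambda)$,
the $\beta$--th powers of the block frequencies thus add up to at least
$\frac234^{-j\beta}\alpha^{(1-\beta)\ell}-o(1)$. The unconditional empirical
R\'enyi entropy of \cite[Theorem 1]{Merhav16} therefore tends to $\log\alpha$
as $n\to\infty$ and then $j\to\infty$.

\medskip\noindent{\it Proof of Theorem \ref{renyi}.}
Let $S$ denote the sum over $c$ in (\ref{Hl}). Arikan's guessing inequalities
\cite{Arikan96}, applied to $\hat{P}$, state that
\begin{equation}\label{arikan}
(1+\ell\ln\alpha)^{-\lambda}S\le\sum_{c,w}\hat{P}(c,w)\Gamma(w|c)^\lambda\le S.
\end{equation}

(a) For real $h\ge1$, the lists $\{w:\Gamma(w|c)\le h\}$ form an admissible
rule. By (\ref{arikan}) and Markov's inequality, it misses with frequency at
most $h^{-\lambda}S$. Apply (\ref{hit}) with $\nu=1$, add the misses, and let
$k\to\infty$:
\begin{equation}
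F^+\{G_{t,\ell}>4\ell h\}\le3h^{-\lambda}2^{\lambda\ell H_\lambda^\ell(\bx)}.
\end{equation}
This is trivially true for $0<h<1$ as well. Choose $\rho$ with
$H_\lambda(\bx)<\rho<R$, and set $4\ell h=2^{\rho(\ell+D)}$. By the union
bound,
\begin{equation}\label{series}
\psi(\bx;\rho,D)\le2^{-\lambda\rho D}\sum_{\ell\ge1}3(4\ell)^\lambda
2^{-\lambda\ell[\rho-H_\lambda^\ell(\bx)]}.
\end{equation}
The series converges by (\ref{H}). By (\ref{upper}), both $\eps$ and $\eu$ have
exponent at least $\lambda\rho$ at rate $R$. Now let $\rho\uparrow R$.

(b) Split the range of $\Gamma$ dyadically in the left inequality of
(\ref{arikan}), and take the limits in $n$ and $k$. This gives
\begin{equation}\label{dyadic}
2^{\lambda\ell H_\lambda^\ell(\bx)}\le(1+\ell\ln\alpha)^\lambda
\Big[1+\sum_{0\le i<\ell\log\alpha}2^{\lambda(i+1)}\pi_\ell(2^i)\Big].
\end{equation}
Fix $0<\lambda'<\lambda$. By assumption, there is $K\ge1$ such that
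$\eps(\bx;R,D)\le K2^{-\lambda'RD}$ for all $D\ge0$. Using the largest $D$
allowed in (\ref{single}), we get
\begin{equation}
\pi_\ell(h)\le K\ell\left(\frac{2^{R(\ell+1)+1}}{h}\right)^{\lambda'}.
\end{equation}
If no $D$ is allowed, the right side exceeds one, and the bound still holds.
The bracket in (\ref{dyadic}) is therefore
$O(\ell^2)\,\alpha^{(\lambda-\lambda')\ell}2^{\lambda'R\ell}$, whence
$\lambda H_\lambda(\bx)\le\lambda'R+(\lambda-\lambda')\log\alpha$. Now let
$\lambda'\uparrow\lambda$.

Parts (a) and (b) give (\ref{oper}). They also place $E(\bx;R)/R$ between
$\lambda_-(R)=\sup\{\lambda:H_\lambda(\bx)<R\}$ and
$\lambda_+(R)=\sup\{\lambda:H_\lambda(\bx)\le R\}$. Since
$\lambda_+(R)\le\lambda_-(R')$ for $R<R'$, the intervals
$(\lambda_-(R),\lambda_+(R))$ are disjoint, and only countably many of them are
non--empty. This proves (\ref{formula}). $\Box$

\subsection{Fixed--to--Variable Length CGFs}

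We now return to the criterion of \cite{Merhav16}, where an FS encoder emits a
binary word of variable length at each instant. Call such an encoder {\it
$\ell$--instantaneous} if, from every state that can occur after a multiple of
$\ell$ inputs, its outputs for the $\alpha^\ell$ possible next blocks form a
prefix code. Each block can then be decoded as soon as it ends.

For $n$ divisible by $\ell$ and an offset $0\le\theta<\ell$, feed the encoder
with $x_{\theta+1}^{\theta+n}$, and let $l_j$ be the number of bits emitted
during the $j$--th block. Define
\begin{equation}\label{cgf}
\Lambda_\lambda^\ell(\bx)=\lim_{s\to\infty}\limsup_{n\to\infty}\ \max_\theta\
\min\ \frac{1}{\lambda\ell}\log\Big[\frac{\ell}{n}\sum_{j=1}^{n/\ell}
2^{\lambda l_j}\Big],
\end{equation}
where the minimum is over $\ell$--instantaneous encoders with at most $s$
states.

\begin{theorem}\label{cgfthm}
For $\lambda>0$, there is $C=C(\alpha,\lambda)$ such that for all $\bx$ and
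$\ell$,
\begin{equation}
|\Lambda_\lambda^\ell(\bx)-H_\lambda^\ell(\bx)|\le\frac{C\log(\ell+1)}{\ell}.
\end{equation}
In particular, $\limsup_\ell\Lambda_\lambda^\ell(\bx)=H_\lambda(\bx)$.
\end{theorem}

Thus, for instantaneous encoders and the worst block alignment, the gap noted
after \cite[Theorem 1]{Merhav16} is closed, and the optimum is the same
quantity that governs the error exponent.

\medskip\noindent{\it Proof.}
Encode each block by a Shannon code for the distribution proportional to
$1/\Gamma(w|c)$. The number of states needed depends only on $\alpha$, $k$ and
$\ell$, and the length is at most $\log[2(1+\ell\ln\alpha)\Gamma]$. Apart from
end effects, the blocks of one offset are $n/\ell$ of the $n$ windows counted
by $\hat{P}$. By (\ref{arikan}), the bracket in (\ref{cgf}) is then at most
$\ell[2(1+\ell\ln\alpha)]^\lambda S+o(1)$. This gives the upper bound on
$\Lambda_\lambda^\ell(\bx)$.

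Conversely, take an optimal $s$--state encoder for each offset. For an integer
$i\ge0$, let $\calL_t$ consist of the words to which the encoder of offset
$t\bmod\ell$, in its state after time $t-\ell$, assigns at most $i$ bits. There
are at most $2^i$ of them. The rule is admissible, with $v_t$ consisting of
$t\bmod\ell$ and the state of that encoder after time $t$. Markov's inequality
and Lemma \ref{lists}, followed by $s\to\infty$, give
$\pi_\ell(2^i)\le2^{-\lambda i}2^{\lambda\ell\Lambda_\lambda^\ell(\bx)}$.
Substituting this in (\ref{dyadic}) gives the lower bound. $\Box$

\subsection{Stationary Ergodic Sources}

Let $\{X_t\}$ be a two--sided stationary ergodic source over $\calX$ with law
$P$, and let $\bX=(X_1,X_2,\ldots)$. Define
\begin{equation}\label{HP}
H_\lambda^\ell(P)=\frac{1}{\lambda\ell}\log\bE\Big\{\Big[\sum_{w\in\calX^\ell}
P(X_1^\ell=w|X_{-\infty}^0)^{1/(1+\lambda)}\Big]^{1+\lambda}\Big\},
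\end{equation}
and $H_\lambda(P)=\limsup_\ell H_\lambda^\ell(P)$. We now allow {\it all}
deterministic causal systems: $y_t\in\{0,1\}^{r_t}$ is any function of $X^t$,
and $\hat{X}_{t-D}$ is any function of $y^t$. Let $P_{\rm e}(R,D)$ be the
infimum, over these systems, of
$\liminf_n\frac1n\sum_{t=1}^n\Pr\{\hat{X}_t\ne X_t\}$.

\begin{theorem}\label{ergodic}
For every stationary ergodic source over $\calX$:
\begin{enumerate}
\item[(a)] Almost surely, $H_\lambda^\ell(\bX)=H_\lambda^\ell(P)$ for all
$\ell$ and $\lambda$, and so $H_\lambda(\bX)=H_\lambda(P)$.
\item[(b)] For $0<\delta<R$, there is $C=C(\alpha,R,\delta)$ such that almost
surely, for all $D\ge C$,
\[
\eu(\bX;R,D)\le C\,P_{\rm e}(R-\delta,D).
\]
\item[(c)] The exponent $E(P;R)=\liminf_D-\frac1D\log P_{\rm e}(R,D)$ satisfies
(\ref{oper}), and for all but countably many $R$ also (\ref{formula}), with $P$
in place of $\bx$.
\end{enumerate}
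\end{theorem}

Part (b) says that the universal code also competes with systems that know the
source and have unlimited memory. For a memoryless source, $H_\lambda(P)$ is
the ordinary R\'enyi entropy, and (c) reduces to the formula of \cite{CS07}. In
general, it requires neither a mixing condition nor the existence of a R\'enyi
entropy rate.

\medskip\noindent{\it Proof.}
By the ergodic theorem, almost surely the frequency of every finite word in
$\bX$ converges to its probability. Fix such a realization $\bx$. The limit in
$n$ in (\ref{Hl}) is then (\ref{HP}) with $X_{-k+1}^0$ in place of
$X_{-\infty}^0$. Martingale convergence and bounded convergence give (a).

Consider a causal system of rate $R$ and delay $D$ whose lower limiting error
probability is $e$. Let $\calD_{t,\ell}$ be the set of reproductions
$\hat{X}_{t-\ell+1}^t$ that are possible given $y^{t-\ell}$, and enlarge it to
$\calL_{t,\ell}$ as in the proof of Theorem \ref{conv}. These sets are
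functions of $X^{t-\ell}$, and (\ref{size}) still holds. Take expectations in
the covering argument of that proof. For each $L$ and $\xi>0$, we find a single
time $t_0\ge L$ with
\[
\Pr\{X_{t_0-\ell+1}^{t_0}\notin\calL_{t_0,\ell}\mbox{ for some }\ell\le L\}
\le e/\eta+\xi.
\]
At every time $t$, apply the functions that define $\calL_{t_0,\ell}$ to
$x_{t-t_0+1}^{t-\ell}$. The resulting rules depend on finite contexts, so they
are admissible. The frequency with which at least one of them misses on $\bx$
is the probability just displayed. By (\ref{dom}), Theorem \ref{conv} therefore
holds with $P_{\rm e}(R,D)$ in place of $\eps(\bx;R,D)$. Part (b) now follows
from (\ref{upper}), exactly as (\ref{compete}) did.

The same choice of a single time, applied to $\calD_{t,\ell}$, proves
(\ref{single}) with $P_{\rm e}(R,D)$ in place of $\eps(\bx;R,D)$. This is all
that the proof of Theorem \ref{renyi}(b) used, so $E(P;R)\ge\lambda R$ implies
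$R\ge H_\lambda(P)$. In the other direction,
$P_{\rm e}(R,D)\le\bE\{\eu(\bX;R,D)\}$ by Fatou's lemma, and by (a), the right
side of (\ref{series}) is almost surely a constant. Hence $R>H_\lambda(P)$
implies $E(P;R)\ge\lambda R$. These two implications yield (c), as in Theorem
\ref{renyi}. $\Box$

\section{Extension to Coding with Side Information}

Let $\bu=(u_1,u_2,\ldots)$ be a second individual sequence, over a finite
alphabet $\calU$, which both ends can read ahead of time. A stored earlier
version of the data is an example. Specifically, both machines of an $s$--state
system now receive $u_t^{t+s}$ as an additional input at time $t$. Define
$\eps(\bx|\bu;R,D)$ and $E(\bx|\bu;R)$ by (\ref{eps}) and (\ref{rel}).

Throughout, replace the $k$ symbols that precede a word $x_{a+1}^{a+\ell}$ by
the context of order $k$,
\begin{equation}
c=(x_{a-k+1}^a,\ u_{a-k+1}^{a+k}),
\end{equation}
with $\bu$ padded like $\bx$. For the stacks, use the order
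$\kappa(a)=\lfloor\frac12\log_{\alpha'}(a+1)\rfloor$, where
$\alpha'=\alpha|\calU|^2$. This defines $\psi(\bx|\bu;R,D)$,
$H_\lambda(\bx|\bu)$ and a universal code. The value of $Q_a(x_{a+1}^b)$
involves contexts only at times before $b$, so at time $t$ this code needs
$\bu$ only up to time $t+\kappa(t)$.

\begin{theorem}
With these definitions, Theorems \ref{conv}, \ref{direct} and \ref{renyi} hold
for every pair $(\bx,\bu)$, with the same constants.
\end{theorem}

For a jointly stationary ergodic pair, the argument of Theorem \ref{ergodic}(a)
identifies $H_\lambda^\ell(\bx|\bu)$ almost surely with (\ref{HP}), conditioned
in addition on the entire side information process. For memoryless pairs this
is Arimoto's conditional entropy, in agreement with \cite[Theorem 2]{CS07}.

\medskip\noindent{\it Proof.}
In (\ref{adm}), allow the list to depend also on $u_{t+1}^{t+m\ell+d}$, where
$d$ is independent of $m$ and $n$. The decoder lists are admissible with
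$d=D+s$. Lists that depend on a context of order $k$ are admissible with $d=k$
and $v_t=(x_{t-k+1}^t,u_{t-k+1}^t)$.

In the proof of Lemma \ref{lists}, put $U=u_{T+1}^{T+m\ell+d}$. Then
\[
\sum_{j=1}^mI(v_T;W_j|W^{j-1},U)\le\log V(m),
\]
and $(W^{j-1},U)$ takes the place of $W^{j-1}$. This pair is determined by any
context of order at least $m\ell+d$. An $N$--block still uses at most
$2\sqrt{N}$ contexts, and it has a bounded number of instants at which the
order is smaller than $m\ell+d$. So the lemma holds as stated.

The proof of (\ref{finite}) is unchanged, because both ends can compute the
stacks. The restarted code needs a look--ahead of at most $\kappa(N)$, so it is
an $s$--state system for large $s$. The remaining steps do not depend on the
form of the contexts. $\Box$

\section{Summary and Conclusion}

Under a constraint on the decoding delay, every individual sequence has an
operational R\'enyi entropy, namely the upper rate $H_\lambda(\bx)$ of its
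empirical R\'enyi entropies conditioned on the past. It bounds the error
exponents of all FS systems, it is attained by one universal code, and for every
stationary ergodic source it almost surely equals the corresponding entropy of
the source. Beyond the exponent, recency ranks determine the minimum error
frequency, for delays above a constant, up to a constant factor and an
arbitrarily small shift of the rate.

We have not determined the best dependence of the constant factor on this
shift, nor the exponent at the countably many rates that may be excluded from
(\ref{formula}). We have also not treated side information that arrives without
look--ahead, or that is available only to the decoder.

\end{document}
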